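# Efficient Robust Learning of Log-concave Mixtures with Few Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of mixtures of $k$ univariate log-concave densities when the hypothesis must itself be a mixture of few log-concave densities. Earlier algorithms either take time $(1/\epsilon)^{O(k)}$ or use about $k/\sqrt\epsilon$ components. We give the first $\mathrm{poly}(k/\epsilon)$-time algorithm whose number of components, $\widetilde O(k^2)$, does not depend on the accuracy. We also obtain $O(k\log(1/\epsilon))$ components in nearly linear time and, for every fixed $\delta>0$, $(1+\delta)k$ components in quasi-polynomial time. All three algorithms use the optimal $O(k/\epsilon^{5/2})$ samples and have total variation error $O(\mathrm{OPT})+\epsilon$. These guarantees do not extend to $\mathbb R^4$, where we show that learning with $\mathrm{poly}(k)\,\epsilon^{-1/27}$ components is NP-hard.

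## 1 Introduction

### 1.1 Background and Motivation

Mixtures of log-concave densities are a standard non-parametric replacement for Gaussian mixtures. Each subpopulation has a single mode and light tails, but no prescribed form. The model is useful because it explains the data by a small number of such subpopulations.

If the hypothesis may be arbitrary, learning these mixtures on the line is well understood: $\Theta(k/\epsilon^{5/2})$ samples are necessary and sufficient, and nearly linear time is enough [ADLS17]. However, the hypothesis produced is piecewise linear with $O(k/\sqrt\epsilon)$ pieces. Read as a mixture, it has more and more components as the sample grows.

Diakonikolas, Kane and Stewart [DKS16] gave an efficient robust *proper* learner for $k=1$, and outlined an extension to mixtures that takes time $(1/\epsilon)^{O(k)}$. They closed by asking whether time $\mathrm{poly}(k/\epsilon)$ is possible. We address the quantitative form of this question: *how few components can an efficient learner use?*

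### 1.2 Our Results and Comparison to Prior Work

**Definition 1.** A function $u:\mathbb R^d\to\mathbb R_+$ is *log-concave* if $\log u$ is concave, with the value $-\infty$ allowed. We write $\mathcal{LC}_k$ for the set of densities on $\mathbb R$ that are sums of at most $k$ log-concave functions.

**Definition 2.** An algorithm *agnostically learns $\mathcal{LC}_k$ with $m$ components* if, given $k$, $\epsilon$ and samples from an arbitrary density $f$, it outputs an explicit $h\in\mathcal{LC}_m$ that with probability at least $4/5$ satisfies
$$d_{\rm TV}(h,f)\le O(\mathrm{OPT})+\epsilon,\qquad \mathrm{OPT}=\inf_{f^*\in\mathcal{LC}_k}d_{\rm TV}(f,f^*).$$
The implied constant is universal.

We make no assumption on the weights, locations, scales or separation of the components.

**Theorem 3 (Main Result).** *$\mathcal{LC}_k$ can be agnostically learned with $O(k^2\log 2k)$ components from $O(k/\epsilon^{5/2})$ samples in time $\mathrm{poly}(k/\epsilon)$.*

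A logarithmic overhead allows us to match the speed of the best non-proper learner.

**Theorem 4.** *$\mathcal{LC}_k$ can be agnostically learned with $O(k\log(1/\epsilon))$ components from $n=O(k/\epsilon^{5/2})$ samples in time $\widetilde O(n)$.*

In quasi-polynomial time, the overhead can be made arbitrarily small.

**Theorem 5.** *For every $\delta\in(0,1]$, $\mathcal{LC}_k$ can be agnostically learned with at most $(1+\delta)k$ components from $O(k/\epsilon^{5/2})$ samples in time $\exp\big((\log(k/\epsilon)/\delta)^{O(1)}\big)$.*

| | Components | Time |
|---|---|---|
| [ADLS17] | $O(k/\sqrt\epsilon)$ | $\widetilde O(k/\epsilon^{5/2})$ |
| [DKS16] (outline) | $k$ | $(1/\epsilon)^{O(k)}$ |
| Theorem 3 | $O(k^2\log 2k)$ | $\mathrm{poly}(k/\epsilon)$ |
| Theorem 4 | $O(k\log(1/\epsilon))$ | $\widetilde O(k/\epsilon^{5/2})$ |
| Theorem 5 | $(1+\delta)k$ | quasi-polynomial |

We do not obtain exactly $k$ components in polynomial time, and we treat only the continuous domain.

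The authors of [DKS16] also asked about higher dimensions. A single log-concave density can be properly learned in polynomial time in any fixed dimension [ADS+19]. Mixtures behave differently. Call a hypothesis *usable* if the mass that each weighted component gives to a given simplex can be estimated to within $\epsilon$ in the learner's time bound, for example by sampling.

**Theorem 6.** *Consider learning a mixture of $k$ uniform distributions on convex polytopes in $\mathbb R^4$, without noise, to total variation error $\epsilon$, by a usable mixture of $m$ log-concave densities. Unless $\mathrm{NP}=\mathrm{RP}$, this is impossible in time $\mathrm{poly}(k/\epsilon)$ in each of the following cases:*

1. *$m\le k^C\epsilon^{-1/27}$, for any constant $C$;*
2. *$m=k=3$.*

*The same holds for quasi-polynomial time, unless NP has randomized quasi-polynomial time algorithms.*

### 1.3 Related Work

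**Learning Log-concave Mixtures.** Efficient non-proper learners were developed in [CDSS13, CDSS14, ADLS17], and recently for Hellinger distance in [CL26]. In statistics, these mixtures are fitted by EM-type procedures [CW07, CSS10], which have no guarantees of the kind above. Walther [Wal02] related log-concave mixtures to densities whose logarithm is concave up to a quadratic term. Our Lemma 9 is a local statement in the same spirit.

**Proper Learning of Other Mixtures.** For univariate Gaussian mixtures, [LS17] gives a robust proper learner for constant $k$, and [BSZ15] runs in polynomial time with $O(k/\epsilon^3)$ components.

### 1.4 Overview of our Techniques

Like [DKS16, LS17], we first compute a non-proper estimate and then fit a mixture to it. A direct dynamic program records the value and slope of every component to accuracy $\mathrm{poly}(\epsilon)$, which gives $(1/\epsilon)^{\Theta(k)}$ states. We reduce the state space in two different ways.

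For Theorem 3, we record only the *sum* of the components accurately. Splitting each component in two makes it strictly log-concave, and this margin absorbs errors in how the sum is divided. The accuracy needed for a single component then depends on its Lipschitz constant, and only logarithmically on $1/\epsilon$. An exponential tilt makes all components increasing, so earlier errors are not amplified.

For Theorem 5, we prove a structural result. After adding a $\delta$ fraction of components, we can arrange that the components at comparable scales take only *polylogarithmically many distinct values* at each point. The proof flattens most components onto a few shared exponentials. Doing so near the ends of a support adds a convex error, and subtracting a convex error from the leftover mass does not make that mass harder to decompose.

Several of our tools are standard in approximation algorithms: state-space trimming [Woe00], grouping [FL81], and randomly shifted dyadic partitions [Aro98]. Theorem 6 encodes a graph on the moment curve, a device known from the study of invisibility graphs (see [CKK+17] and its references).

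### 1.5 Organization

Section 2 reduces learning to a fitting problem. Section 3 proves Theorems 3 and 4, Section 4 proves Theorem 5, and Section 5 proves Theorem 6. Section 6 lists open questions. Two routine proofs appear in the appendix.

## 2 Preliminaries

We assume $\epsilon\le1/100$ and put $L=\log(1/\epsilon)$, with natural logarithms. We write $g(I)=\int_Ig$ and $\|g\|_I=\int_I|g|$. Inequalities for second derivatives are meant in the sense of distributions, and identities between sums of functions hold almost everywhere. Our algorithms use unit-cost real arithmetic, including $\exp$, $\log$ and rounding.

**Fact 7.** *(i) [DKS16] Every log-concave density on $\mathbb R$ is within total variation distance $\epsilon$ of a piecewise linear density with $O(\epsilon^{-1/2})$ pieces.*

*(ii) [ADLS17, Theorem 1] From $O(t/\epsilon^2)$ samples of $f$, one can compute in time $\widetilde O(t/\epsilon^2)$ a piecewise linear hypothesis with $O(t)$ pieces. With probability $9/10$, its $L_1$ error is at most $\epsilon$ plus four times that of the best $t$-piece linear approximation to $f$.*

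We therefore obtain a piecewise linear density $g$, with $O(k/\sqrt\epsilon)$ consecutive bounded pieces, that is within $O(\mathrm{OPT}+\epsilon)$ of $f$. It is then also within $O(\mathrm{OPT}+\epsilon)$ of some $\sum_if_i\in\mathcal{LC}_k$, where we take each $f_i$ upper semicontinuous. A *run* is a union of consecutive pieces of $g$. On a single piece, $g$ is itself log-concave.

The next lemma is proved in Appendix A.1.

**Lemma 8.** *Let $J_i=\{x:f_i(x)\ge\epsilon\max f_i\}$, and let $d_i(x)$ be the distance from $x$ to the nearer end of $J_i$. Let $u_i$ be the restriction of $f_i$ to $\{x\in J_i:d_i(x)\ge\epsilon^2|J_i|\}$. Then $\|f_i-u_i\|_1=O(\epsilon)\|f_i\|_1$ and $\max f_i\le2L\|f_i\|_1/|J_i|$. On the support of $u_i$,*
$$|(\log u_i)'(x)|\le L/d_i(x)\le\epsilon^{-3}/|J_i|.$$

Throughout, $F=\sum_iu_i$ and $\eta=\|g-F\|_1=O(\mathrm{OPT}+\epsilon)$. **It suffices to compute from $g$ a sum $h$ of few log-concave functions with $\|g-h\|_1=O(\eta+\epsilon)$.** Normalizing $h$ at most doubles this error, and $\epsilon$ can be rescaled by a constant.

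A function is *$M$-regular* on an interval $I$ if it is positive and log-concave there and its logarithm is $(M/|I|)$-Lipschitz. It is *flat* if it is $\frac12$-regular. Both properties pass to subintervals. For $I=[a,b]$, define the convex cone
$$\mathcal C(I)=\{v+q(x-a)^2:\ v\ge0\text{ concave on }I,\ q\ge0\}.$$
Every member of $\mathcal C(I)$ is a sum of two log-concave functions.

**Lemma 9.** *(i) If $R\ge0$ is continuous on $I$ and $R''\le2\min_IR/|I|^2$, then $R\in\mathcal C(I)$.*

*(ii) A sum $G$ of flat functions on $I$ lies in $\mathcal C(I)$. It is also a sum of two $2$-regular functions.*

*Proof.* For (i), take $q=\min_IR/|I|^2$.

For (ii), rescale so that $I=[0,1]$. A concave Lipschitz function $\psi$ satisfies
$$(e^\psi)''\le(\psi')^2e^\psi.\tag{1}$$
Hence $|G'|\le G/2$ and $G''\le G/4$, so (i) applies. Moreover $(\log G)''\le1/4$. The functions $(1+x)/3$ and $(2-x)/3$ sum to one, and their logarithms are $1$-Lipschitz with second derivative at most $-1/4$. Multiplying $G$ by each gives the two summands. ∎

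## 3 Proof of Theorems 3 and 4: The Polynomial Time Algorithms

### 3.1 Partitioning a Mixture into Regular Parts

**Lemma 10.** *The line can be cut at $O(kL)$ points so that on each resulting interval $I$, either $F=0$ or $F\in\mathcal C(I)$.*

*Proof.* For each $i$, let $\psi=\log u_i$. Cut at the ends of its support, at a mode, where $\psi$ crosses a multiple of $1/4$, and where $|\psi'||J_i|$ crosses a power of two in $[1/2,\epsilon^{-3}]$. These are $O(L)$ points.

On a resulting interval $I$ inside the support, either $|\psi'|\le1/(2|J_i|)$, or $\psi$ is monotone with $\sup|\psi'|\le2\inf|\psi'|\le1/(2|I|)$. In both cases $u_i$ is flat. Apply Lemma 9(ii) on the common refinement. ∎

Allowing larger Lipschitz constants removes the dependence on $L$.

**Lemma 11.** *Let $r\ge\log_2(2L)$ and $M\ge L2^r$. There is a partition of the line into intervals $I$ such that on each $I$, the function $F$ is a sum of $m_I\le k+2$ functions that are $M$-regular, and*
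$$\sum_I(m_I+1)=O(k^2+kL/r).$$

*Proof.* Cut the line at the ends and the midpoint of the support of each $u_i$, and bisect each resulting bounded interval. This gives $O(k)$ intervals. Consider a left half $Q=[a,a+q]$ on which $F\ne0$. Right halves are symmetric.

For each $u_i$ present on $Q$, the function $d_i$ is affine on $Q$ with slope $\pm1$, and $d_i(x)\ge x-a$. The oscillation of $\log_2d_i$ on $Q$ is
$$\omega_i=\log_2\big(1+q/\min\nolimits_Qd_i\big).$$
Let $j^*=\lceil\max_i\omega_i/r\rceil$. Cut $Q$ into intervals $I_0,\dots,I_{j^*}$, where $I_j$ has right end $a+q2^{-jr}$.

For $j<j^*$ we have $d_i\ge2^{-r}|I_j|$ on $I_j$. On $I_{j^*}$ we have $d_i\ge q2^{-\omega_i}\ge|I_{j^*}|$. By Lemma 8, $u_i$ is therefore $M$-regular on every $I_j$. It is flat once $j\ge1+\omega_i/r$, because then $L|I_j|/d_i\le L2^{-r}\le1/2$.

On each $I_j$, replace the flat summands by two $2$-regular ones, using Lemma 9(ii). The contribution of $Q$ to $\sum_I(m_I+1)$ is then $O(\sum_i(1+\omega_i/r))$. For fixed $i$, the sum of $\omega_i$ over all $Q$ is the total variation of $\log_2d_i$ on the support of $u_i$, which is $O(L)$. ∎

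### 3.2 Main Algorithm

In the running time below, the exponent of $1/\epsilon$ does not depend on $m$.

**Proposition 12.** *Let $I$ be a run and $M\ge\max(m,L)$. In time $\mathrm{poly}(k/\epsilon)\,M^{O(m)}$ one can compute a sum $h$ of at most $2m$ log-concave functions on $I$ such that*
$$\|g-h\|_I\le\|g-U\|_I+O(\epsilon)\,g(I)$$
*for every sum $U$ of at most $m$ functions that are $M$-regular on $I$.*

*Proof.* If $g(I)=0$, return zero. Otherwise rescale so that $I=[0,1]$ and $g(I)=1$. We may assume that $M$ exceeds a large absolute constant. The algorithm includes $h=0$ among its candidates, so we may also assume $\|U\|_1\le2$. Delete the summands of $U$ whose maximum is below $\epsilon/m$. This changes $U$ by at most $\epsilon$, and the logarithms of the remaining summands are $O(M)$ in absolute value.

Let $N=\lceil M/\epsilon\rceil$. For a sequence $y$ on $\{0,\dots,N\}$, write
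$$y'(t)=N\big(y(t)-y(t-1)\big),\qquad y''(t)=N\big(y'(t+1)-y'(t)\big).$$
For positive $y$, the log-concavity condition $y(t-1)y(t+1)\le y(t)^2$ is equivalent to
$$y''(t)\le y'(t)^2/y(t-1).\tag{2}$$

**The reference solution.** Split each summand of $U$ in two by multiplying it by $(1+x)/3$ and by $(2-x)/3$. Multiply all the resulting functions by $e^{3Mx}$ and evaluate them at $x=t/N$. Finally, for each $t$, multiply all values by a common factor $e^{\zeta(t)}$ with $|\zeta(t)|\le N^{-3}$, so that their sum $S^*(t)$ lies in
$$\mathcal S=\{e^x:\ x\in N^{-3}\mathbb Z,\ |x|\le C_0M\}.$$
Here $C_0$ is a large absolute constant. This gives sequences $z_1,\dots,z_K$ with $K\le2m$.

The increments of $\log z_j$ lie in $[0,5M/N]$. Its second differences are at most $-1/(4N^2)+4N^{-3}\le-1/(5N^2)$. Hence $z_j$ is nondecreasing, the slope $s_j(t)=z_j'(t)/z_j(t-1)$ is nonincreasing and lies in $[0,6M]$, and
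$$z_j''(t)\le z_j(t-1)\big(s_j(t)^2-1/6\big).\tag{3}$$

**The algorithm.** We try every $K\le2m$. Set
$$\rho=M^{-6},\qquad B=\lceil2(1+6KM)/\rho\rceil+1,\qquad\beta=\rho/(B+1),\qquad\gamma=\beta/M^2.$$
Note that $1/\gamma=M^{O(1)}$. Let $\Pi$ be the set of probability vectors proportional to $(e^{x_1},\dots,e^{x_K})$ for some $x_j\in\gamma\mathbb Z$ with $|x_j|\le C_0M$.

A *configuration at time $t\ge1$* consists of positive log-concave sequences $y_1,\dots,y_K$ on $\{0,\dots,t\}$. We require that $|y_j'(i)|\le7My_j(i-1)$ for all $i,j$, and that $S=\sum_jy_j$ takes values in $\mathcal S$. The *cost* of the configuration is
$$\sum_{i=1}^t\int_{(i-1)/N}^{i/N}\big|g(x)-e^{-3Mi/N}S(i)\big|\,dx.$$
Its *signature* consists of $t$, $S(t-1)$ and $S(t)$, together with the numbers $\log y_j(t-1)$ and $y_j'(t)/y_j(t-1)$ rounded down to multiples of $\gamma$.

A *move* extends a configuration from time $t_0$ to a time $t_1\le N$. It chooses $\pi\in\Pi$, numbers $w_j\in\frac1{100}\mathbb Z\cap[-1,36M^2]$, and values $S(t)\in\mathcal S$ for $t_0<t\le t_1$. With $W_j=w_jy_j(t_0-1)$, it extends the sequences by the rule
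$$y_j''(t)=W_j+\pi_j\Big(S''(t)-\sum_iW_i\Big),\qquad t_0\le t<t_1.\tag{4}$$
This preserves $\sum_jy_j=S$. The move is *legal* if the result is a configuration.

Let $P_j$ be the quadratic sequence with $P_j''=W_j$ that agrees with $y_j$ at $t_0-1$ and $t_0$. Then (4) says that $y_j(t)=P_j(t)+\pi_j(S(t)-\sum_iP_i(t))$. So $y_j(t)$ depends on the new values of $S$ only through $S(t)$, and legality constrains only three consecutive values of $S$ at a time. The cheapest legal move with given $t_1,\pi,w,S(t_1-1),S(t_1)$ is therefore a shortest path in an acyclic graph with vertices $(t,S(t-1),S(t))$.

> **Algorithm** `Fit-Regular`
>
> 1. Start from all configurations at time $1$ of the form $y_j(0)=\pi_jS(0)$ and $y_j(1)=\kappa(1+\sigma_j/N)y_j(0)$. Here $\pi\in\Pi$, $\sigma_j\in\gamma\mathbb Z\cap[0,6M]$, $S(0),S(1)\in\mathcal S$, and $\kappa$ is chosen so that $\sum_jy_j(1)=S(1)$.
> 2. Repeat for $B$ rounds. From every current configuration, make the cheapest legal move for each choice of $t_1,\pi,w,S(t_1-1),S(t_1)$. Among the results, keep one cheapest configuration for each signature.
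> 3. Take the cheapest configuration that reached time $N$ in any round. Output the log-linear interpolants of the values $e^{-3Mt/N}y_j(t)$ at the points $t/N$.

Every configuration generated has $|\log y_j|=O(M)$. The numbers of signatures and of move parameters are thus $\mathrm{poly}(N)(M/\gamma)^{O(K)}$, which gives the running time.

The output functions are log-concave. They, and $U$, vary by a factor $1+O(\epsilon)$ on each grid step. So it remains to show that the algorithm reaches time $N$ with cost at most that of the reference solution.

**Tracking the reference solution.** The quantity $t/N-\sum_js_j(t)$ is increasing in $t$, with total increase at most $1+6KM$. Greedily divide $\{1,\dots,N-1\}$ into at most $B$ blocks $[t_0,t_1)$, each of which is a singleton or satisfies
$$t_1-t_0\le\rho N\quad\text{and}\quad s_j(t_0)-s_j(t_1)\le\rho\ \text{ for all }j.\tag{5}$$

Let $t$ be the right end of block $b$, with $t=1$ for $b=0$. We claim that after round $b$ the algorithm holds a configuration at time $t$ with three properties. Its cost is at most the reference cost up to time $t$. Its sum agrees with $S^*$ at $t-1$ and $t$. Finally, the errors $e_j=y_j-z_j$ satisfy
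$$|e_j'(t)|\le(b+1)\beta\,z_j(t-1),\qquad|e_j(t-1)|\le\big((b+1)\beta+M^3\rho\,t/N\big)z_j(t-1).\tag{6}$$

For $b=0$, take $S=S^*$, $\pi_j=(1+O(\gamma))z_j(0)/S^*(0)$ and $|\sigma_j-s_j(1)|\le\gamma$. Then $\kappa=1+O(\gamma M/N)$, and both errors are $O(\gamma M)z_j(0)\le\beta z_j(0)$.

For the inductive step, let $[t_0,t_1)$ be the next block. Fix $j$, and put $a=z_j(t_0-1)$ and $s=s_j(t_0)$. For $t$ in the block, and also for $t=t_1$ if (5) holds,
$$z_j(t-1)=a(1+O(M\rho)),\qquad z_j'(t)=a(s+O(M^2\rho)).\tag{7}$$
Choose $w_j$ within $1/100$ of $s^2-1/12$. By (6), $W_j=a(w_j+O(1/M))$. By (3) and (7), throughout the block,
$$\mu_j(t):=W_j-z_j''(t)\ge a/20.$$
Define
$$\nu_j=\frac1N\sum_{t_0\le t<t_1}\mu_j(t)=W_j\frac{t_1-t_0}N-z_j'(t_1)+z_j'(t_0).$$
Then $a/(20N)\le\nu_j\le O(M)a$, and $\nu_j=O(M^2\rho)a$ if (5) holds. In particular $|\log\nu_j|=O(M)$. So we can choose $\pi\in\Pi$ with $\pi_j\sum_i\nu_i=(1+O(\gamma))\nu_j$ for all $j$.

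Consider the move with these parameters and $S=S^*$. By (4),
$$y_j''=W_j-\pi_j\sum_i\mu_i\le W_j,\qquad e_j''=\mu_j-\pi_j\sum_i\mu_i.$$
Summing over the whole block gives
$$|e_j'(t_1)-e_j'(t_0)|=O(\gamma)\nu_j=O(\gamma M)a.\tag{8}$$
If $t_0<t<t_1$, then (5) holds, and positivity of the $\mu_i$ gives $|e_j'(t)-e_j'(t_0)|\le2\nu_j=O(M^2\rho)a$. Hence $|e_j'|\le M^3\rho a$ throughout the block, and
$$|e_j(t-1)-e_j(t_0-1)|\le M^3\rho a\,(t-t_0)/N\qquad(t_0\le t\le t_1).\tag{9}$$

Together with (6) and (7), these bounds show that for $t$ in the block,
$$y_j'(t)^2/y_j(t-1)=a\big(s^2+O(M^5\rho)\big)\ge W_j\ge y_j''(t).$$
This is (2). They also give positivity and the slope bound $7M$ up to time $t_1$. So the move is legal.

The algorithm therefore finds a move of no greater cost with the same values $y_j(t_1-1)$ and $y_j(t_1)$. It may then replace the result by a configuration with the same signature and no greater cost. That changes $y_j(t_1-1)$ and $y_j'(t_1)$ by $O(\gamma M)z_j(t_1-1)$. Now $O(\gamma M)\le\beta$, and $a\le z_j(t_1-1)$ because $z_j$ is nondecreasing. Thus (8) and (9) give (6) for $b+1$. ∎

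### 3.3 Putting Everything Together

Fitting the cone $\mathcal C(I)$ is a small convex program. The following claim is proved in Appendix A.2.

**Claim 13.** *For a run $I$ of $p$ pieces, one can compute in time $\widetilde O(\epsilon^{-2}+p/\epsilon)$ a function $h\in\mathcal C(I)$, and its error, with*
$$\|g-h\|_I\le\inf_{U\in\mathcal C(I)}\|g-U\|_I+C_1\epsilon\,g(I),$$
*where $C_1$ is an absolute constant.*

*Proof of Theorem 4.* Let $N_0=O(kL)$ be the bound on the number of cuts in Lemma 10. Fix $\lambda>0$. A run $I$ *passes* if it is a single piece, which we fit by $g$ itself, or if Claim 13 returns error at most $\lambda+C_1\epsilon g(I)$.

Sweep from left to right. By doubling and then bisection, find a passing run that either reaches the last piece or fails when one more piece is appended. This search does not require passing to be monotone. Continue from the next piece.

A failing extended run $I^+$ either contains a cut of Lemma 10 in its interior or satisfies $\|g-F\|_{I^+}>\lambda$. Each point is interior to at most two extended runs. So the sweep produces at most $1+2N_0+2\eta/\lambda$ runs.

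Try $\lambda=2^j\epsilon/N_0$ for $j=0,1,\dots$, and stop when there are at most $5N_0$ runs. This happens within $O(L)$ trials, with $N_0\lambda\le\epsilon+2\eta$. The result has at most $10N_0$ components, and its error is at most $5N_0\lambda+C_1\epsilon=O(\eta+\epsilon)$.

Finding a run of $p$ pieces takes $O(\log2p)$ calls to Claim 13, each on at most $2p$ pieces. Since $g$ has $O(k/\sqrt\epsilon)$ pieces, the total time is $\widetilde O(k/\epsilon^{5/2})$. ∎

*Proof of Theorem 3.* If $L\le k\log2k$, use Theorem 4. Otherwise, set $r=L/k+\log_2(2L)$ and $M=L2^r+k$. Since
$$k\log(kL)=2k\log k+k\log(L/k)\le3L,$$
we have $M^{O(k)}=\mathrm{poly}(1/\epsilon)$.

Apply Proposition 12 to every run and every $m\le k+2$. Also allow each single piece to be fitted exactly by one component. A dynamic program over the position and the number of components used then finds the best concatenation of these fits with at most $C_2k^2$ components, where $C_2$ is a large constant.

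To bound its error, take the partition of Lemma 11 and shrink each interval to the longest run it contains. Each piece left over contains a cut in its interior and is fitted exactly. This concatenation uses at most $\sum_I(2m_I+1)=O(k^2)$ components and has error at most $\eta+O(\epsilon)$. ∎

## 4 Proof of Theorem 5: The Approximation Scheme

### 4.1 Decompositions with Few Distinct Values

**Proposition 14.** *Let $D\ge2$ and $\delta\in(0,1]$. Consider $m$ log-concave functions, each supported on a closed subinterval of $[0,1]$ of length at least $2^{-D}$. Suppose that on its support, the logarithm of each is $2^D$-Lipschitz and bounded in absolute value by $D$. Then their sum equals a sum of at most $(1+\delta)m$ log-concave functions that take at most $(D/\delta)^{O(1)}$ distinct values at each point.*

*Proof.* Put $\gamma=\delta/24$. The parameters $P$ and $m_0$, both $(D/\delta)^{O(1)}$, are fixed at the end of the proof.

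**Groups.** For a function with support $J$, let $\ell$ be the power of two with $2\ell\le|J|<4\ell$. Choose $c\in\ell\mathbb Z$ with $[c,c+\ell]\subseteq J$. Then $J\subseteq\Omega:=[c-3\ell,c+4\ell]$.

Group the functions by $(\ell,c)$. Each point lies in $O(D)$ of the intervals $\Omega$. It thus suffices to treat one group, keeping all new functions supported in $\Omega$. Let $m$ now denote the size of this group. If $m<m_0$, we leave the group unchanged.

**Fences.** Sort the $2m$ ends of the supports, with multiplicity. Declare every $P$-th one a *fence*, and add as fences $c$, $c+\ell$ and the ends of $\Omega$. The fences divide $\Omega$ into at most $2m/P+3$ *compartments*. Each compartment has fewer than $P$ support ends in its interior.

**Types.** Let $u$ have support $[a,b]$. Let $x_1\le c$ and $x_2\ge c+\ell$ be the first and last fences in $[a,b]$. Let $\kappa$ be the affine function that agrees with $\log u$ at $x_1$ and $x_2$. Then $|\kappa|\le7D$ on $\Omega$.

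Choose an affine function $\lambda$ whose values at the ends of $\Omega$ are multiples of $\gamma$ and exceed those of $\kappa$ by amounts in $[\gamma,2\gamma]$. Call $\lambda$ the *type* of $u$. There are at most $T=O(D^2/\gamma^2)$ types.

Fix a type with $n$ members and divide all of them by $e^\lambda$. We multiply back at the end; both operations preserve log-concavity. A member is now $e^\psi$ with $\psi=\log u-\lambda$ and $|\psi|\le9D$. Comparing $\psi$ with its chord $\kappa-\lambda$ gives
$$\psi\ge-2\gamma\ \text{ on }[x_1,x_2],\qquad\psi\le-\gamma\ \text{ and }\ \psi'\ge-\gamma/|\Omega|\ \text{ on }[a,x_1).\tag{10}$$
The symmetric statements hold on $(x_2,b]$.

**Donors.** Let $s=\lceil3\gamma n\rceil+P$. The $s$ members with the smallest $a$ and the $s$ members with the largest $b$ are *donors*. If $n\le s$, all members are donors. Replace each donor by its restrictions to $[a,x_1]$ and $[x_2,b]$, omitting any that is supported on a single point.

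**Flattening.** Replace every other member $e^\psi$ by $e^{\tilde\psi}$, defined as follows. Set $\tilde\psi=0$ on $[x_1,x_2]$. If $a<x_1$, let
$$\sigma=\min_{a\le x<x_1}\frac{-\psi(x)}{x_1-x}\ \ge\ \frac\gamma{|\Omega|},$$
and let $x_0$ attain the minimum. The line $\sigma(x-x_1)$ lies above $\psi$ on $[a,x_1]$ and touches it at $x_0$. Set $\tilde\psi=\psi$ on $[a,x_0]$ and $\tilde\psi(x)=\sigma(x-x_1)$ on $[x_0,x_1]$. Proceed symmetrically on the right. The function $\tilde\psi$ is concave.

Consider the excess $E=e^{\tilde\psi}-e^\psi$ on the compartment whose interior contains $a$. It is nonnegative and continuous, and it vanishes up to $x_0$. On $(x_0,x_1)$ we have $\psi'\le\sigma$ by the choice of $x_0$, and $\psi'\ge-\sigma$ by (10). So (1) gives
$$E''\ge\sigma^2e^{\tilde\psi}-(\psi')^2e^\psi\ge0$$
there. Therefore $E$ is convex on the whole compartment, and $E\le E(x_1)\le2\gamma$. The same holds for the excess on the right.

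**The remainder.** Fix a compartment $Q$. Let $G=\sum e^\psi$, summed over the original members whose support contains $Q$. Suppose $w$ of these are donors and $v$ are not. Let $v'$ be the number of non-donors with a support end in the interior of $Q$. On $Q$, the original sum minus the new sum is
$$R=G-v-\sum E,$$
where the last sum consists of $v'$ convex excesses. Hence $R''\le G''$.

We claim that $R\ge\gamma G$. This is clear if $v+v'=0$. Otherwise, we first show $w\ge3\gamma n$. If $Q=[c,c+\ell]$, every donor covers $Q$. If $Q$ lies to the left of $c$, some non-donor starts before the right end of $Q$, and hence so do $s$ donors. Fewer than $P$ of them start in the interior of $Q$, and the others cover $Q$. The case to the right of $c+\ell$ is symmetric. Now (10) and $v+v'+w\le n$ give
$$(1-\gamma)G\ge(1-3\gamma)(v+w)\ge v+3\gamma(n-v-w)\ge v+2\gamma v',$$
which proves the claim.

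Each summand of $G$ satisfies $|\psi'(x)|\le18D/\mathrm{dist}(x,\partial Q)$ on $Q$, and also $|\psi'|\le2^{O(D)}$. Cut $Q$ dyadically towards both ends, down to length $2^{-O(D)}$, and divide each part into $O(D/\sqrt\gamma)$ equal intervals. On each resulting interval $I$, all summands have $|\psi'||I|\le\sqrt\gamma$. Thus $\max_IG\le2\min_IG$, and by (1),
$$R''\le\gamma\max\nolimits_IG/|I|^2\le2\min\nolimits_IR/|I|^2.$$
By Lemma 9(i), $R$ is a sum of at most $Z=O(D^2/\sqrt\gamma)$ log-concave functions on $Q$. Adding these functions restores the original sum exactly.

**Counting.** Over all types, the number of new functions is at most
$$m+6\gamma m+T(2P+2)+TZ(2m/P+3).$$
With $P=\lceil8TZ/\delta\rceil$ and $m_0=2T(2P+2+3Z)/\delta$, this is at most $(1+\delta)m$.

On the interior of a compartment, a nonzero new function is of one of three kinds. It comes from one of the fewer than $P$ members with a support end there, or it equals one of the $T$ exponentials $e^\lambda$, or it is one of at most $TZ$ parts of remainders. A point lies in at most two compartments, so at most $2(P+T+TZ)+1$ values occur at it. ∎

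### 4.2 The Algorithm and its Analysis

*Proof of Theorem 5.* Let $\tau=\epsilon/k$.

**Locating the components.** Discard each $u_i$ with $\|u_i\|_1<\tau$, and each with $\int\min(u_i,g)<\frac12\|u_i\|_1$. Since $\sum_i(u_i-g)_+\le(F-g)_+$, the discarded mass is at most $\epsilon+2\eta$.

By Lemma 8, each remaining $u_i$ lies between $\tau^2/|J_i|$ and $2/(\tau|J_i|)$ on its support. Also, some piece $X$ of $g$ has $\int_X\min(u_i,g)\ge\tau^{O(1)}$, and $g\le2/|X|$ on $X$. It follows that $J_i$ meets $X$, and that $|J_i|$ and $|X|$ are within a factor $\tau^{-O(1)}$ of each other.

Let $C_3$ be a large constant, and let $\Lambda$ be a power of two exceeding $\tau^{-C_3}\max_X|X|$. Translate the system of half-open dyadic intervals by a uniformly random element of $[0,\Lambda)$. Let $\mathcal H$ consist of the translated intervals that meet some piece $X$ and have length within a factor $\tau^{-C_3}$ of $|X|$. Then $|\mathcal H|=\tau^{-O(1)}$.

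With probability at least $1-\tau$, the interval $J_i$ lies in a dyadic interval with length in $[|J_i|/\tau,2|J_i|/\tau)$. That interval belongs to $\mathcal H$, and we call it the *home* of $u_i$. With probability at least $1-\epsilon$, every remaining $u_i$ has a home. We assume this from now on.

Rescale each home to $[0,1]$, preserving masses, and apply Proposition 14 to its functions with $D=O(\log(1/\tau))$. We obtain at most $(1+\delta)k$ functions in total, each bounded by $A=ke^D$. Those with a common home take at most $P_*=(D/\delta)^{O(1)}$ distinct values at each point.

**Discretizing.** Divide each home into $N$ equal *steps*, where $N=\Theta(kA/\epsilon)$ is a power of two. Put $\xi=N^{-3}$. Let $z(t)$ be the value of a function at the midpoint of step $t$. Replace each nonzero $z(t)$ by
$$\exp\big(\xi\lfloor\xi^{-1}\log z(t)\rfloor-\xi t^2\big),$$
and then replace values below $1/N$ by zero.

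Rounding raises a second difference of $\log z$ by at most $2\xi$, and the quadratic term lowers it by $2\xi$. So the sequence remains log-concave, with no internal zeros. Its values lie in a known set $V\subseteq[0,A]$ of size $\tau^{-O(1)}$. Equal values at the same step remain equal.

By unimodality, the resulting step function is within $O(A/N)$ of the original function in $L_1$. Conversely, the step function of any log-concave sequence with values in $V$ is within $O(A/N)$ of its log-linear interpolant. Over at most $2k$ functions, both conversions cost $O(\epsilon)$.

**Encoding one home.** A *state* is a multiset of at most $2k$ triples $(x,y,z)\in V^3$ with $y>0$ and $xz\le y^2$, of which at most $P_*^3$ are distinct. There are $\exp((D/\delta)^{O(1)})$ states. The *height* of a state is the sum of its middle entries. Its *cost* is the number of triples with $x=0$.

A sequence of $N$ states is *valid* if it satisfies two conditions.

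- All triples of the first state have $x=0$, and all triples of the last state have $z=0$.
- Consecutive states are *compatible*: the multiset of pairs $(y,z)$ with $z>0$ in one equals the multiset of pairs $(x,y)$ with $x>0$ in the next.

Recording consecutive triples of our discretized functions gives a valid sequence, whose total cost is the number of nonzero functions. Conversely, matching equal pairs splits any valid sequence into log-concave sequences. Their number is its total cost, and their sum is its sequence of heights.

It remains to choose a valid sequence for every $H\in\mathcal H$, with total cost at most $(1+\delta)k$, that minimizes $\|g-\sum_Hy_H\|_1$ to within $O(\epsilon)$. Here $y_H$ is the step function on $H$ whose values are the heights divided by $|H|$. We have shown that the minimum is $O(\eta+\epsilon)$.

**Combining the homes.** Let $\mathcal T$ be the set of dyadic intervals $I$ such that $I\subseteq H$ and $|I|\ge|H|/N$ for some $H\in\mathcal H$. It is a forest under inclusion, of size $\tau^{-O(1)}$. Let $I^\circ$ be $I$ minus its children. If $I^\circ$ is nonempty, then $I$ lies within a single step of every $H\supseteq I$, since otherwise both halves of $I$ would be in $\mathcal T$. Hence $\sum_Hy_H$ is constant on $I^\circ$. The region outside all homes contributes a fixed amount to the objective.

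Call $H$ *visible* at $I$ if $I\subseteq H$ and $|H|\le N'|I|$, where $N'=2kAN|\mathcal T||\mathcal H|/\epsilon$. Only $O(\log(1/\tau))$ homes are visible at any $I$. An invisible home contributes mass at most $2kA/N'$ to $I^\circ$. Ignoring all such contributions changes the objective by at most $\epsilon$.

A *label* of $I$ specifies, for each visible $H$, the states of the first and last steps of $H$ that meet $I$. We impose three conditions.

1. The labels of a node and its child agree on every step that both mention.
2. If $I$ consists of several steps of $H$, the last state of its left half is compatible with the first state of its right half.
3. At $I=H$, the first and last states satisfy the boundary conditions.

The nodes that mention a given step form a connected subtree. Each pair of consecutive steps is checked at its lowest common ancestor. So the labelings that satisfy these conditions correspond exactly to the choices of valid sequences.

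Charge the cost of each state to the node equal to its step, and charge the error on $I^\circ$ to $I$. Both charges are determined by the label of that node. A bottom-up dynamic program computes the least error in each subtree for every label and every total cost. Children can be combined one at a time, except when condition 2 applies, and then there are exactly two of them. The roots are combined in the same way.

The running time is $\exp((D/\delta)^{O(1)})$. The success probability, including Fact 7, is at least $9/10-\epsilon\ge4/5$. ∎

## 5 Proof of Theorem 6: Hardness in Four Dimensions

We use two known results.

- A measure $\mu$ with a log-concave density satisfies $\mu(\frac12(A+B))\ge\sqrt{\mu(A)\mu(B)}$ for all convex sets $A,B$ [Pré71].
- For every $\beta>0$, approximating the chromatic number of an $n$-vertex graph within $n^{1-\beta}$ is NP-hard [Zuc07].

**The construction.** Take a graph on $[n]$ and an integer $k\le n$. Let $\Gamma(t)=(t,t^2,t^3,t^4)$ and $p_v=\Gamma(v/n)$. Let $\Delta$ be the simplex with vertices $\Gamma(2),\dots,\Gamma(6)$. Let $K_0$ be the convex hull of $\Delta$ and the midpoints $(p_u+p_v)/2$ of all distinct non-adjacent pairs. Put $K_v=\mathrm{conv}(K_0\cup\{p_v\})$, and let $f$ be the density proportional to
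$$k\,\mathbf 1_{K_0}+\sum_v\mathbf 1_{K_v\setminus K_0}.$$

The normalizing constant is between $\Omega(1)$ and $O(n)$. We can sample from $f$ in polynomial time by rejection from a fixed box, testing membership by linear programming. Working with $b$ bits changes the membership tests of a trial with probability $O(n2^{-b})$, which we make negligible.

**A coloring gives a mixture.** Let $S$ be an independent set. We claim that $K_0\cup\bigcup_{v\in S}K_v$ is convex. Suppose a convex combination of points of $K_0$ and points $p_v$ with $v\in S$ gives weights $a\ge b>0$ to $p_u$ and $p_v$. Replace $b(p_u+p_v)$ by $2b$ times their midpoint, which lies in $K_0$. Repeating this leaves at most one $p_v$, which proves the claim.

Moreover, $K_u\cap K_v=K_0$ for distinct $u,v\in S$. Otherwise, take a halfspace that contains $K_0$ and excludes a point of $K_u\cap K_v$. It must exclude both $p_u$ and $p_v$. It then excludes their midpoint, a contradiction.

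Summing over the color classes shows that if the graph is $k$-colorable, then $f$ is a mixture of $k$ uniform distributions on convex polytopes.

**A mixture gives a coloring.** Let $\theta=cn^{-6}$ for a small constant $c$, and let $A_v=(1-\theta)p_v+\theta\Delta\subseteq K_v$. Then $f(A_v)=\Omega(n^{-25})$.

We claim that for every edge $uv$, the set $\frac12(A_u+A_v)$ misses all the sets $K_w$. Let $q=(p_u+p_v)/2$, and let $\alpha$ be the affine function with
$$\alpha(\Gamma(t))=(t-u/n)^2(t-v/n)^2.$$
It vanishes at $q$, is nonnegative at every $p_w$, and is at least $n^{-4}/2$ on $K_0$.

A point $x\in\frac12(A_u+A_v)$ has $|x-q|=O(\theta)$ and $\alpha(x)=O(\theta)$. If $x=(1-s)p_w+sy$ with $y\in K_0$ and $s\in[0,1]$, then $s=O(\theta n^4)$, and so $|q-p_w|=O(\theta n^4)$. On the other hand, the affine function that equals $(t-w/n)^2$ on $\Gamma$ has bounded gradient, vanishes at $p_w$, and is at least $1/(2n^2)$ at $q$. Hence $|q-p_w|=\Omega(n^{-2})$. For small $c$ this is a contradiction, proving the claim.

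Choose $\epsilon=\Theta(n^{-26})$ so that $f(A_v)\ge10n\epsilon$ for all $v$. Suppose $h$ is within $\epsilon$ of $f$ and has weighted log-concave components $\mu_1,\dots,\mu_m$, with $m\le n$. For each $v$, some component has $\mu_j(A_v)\ge9\epsilon$. Color $v$ by the index $j$ with the largest estimated mass, so that $\mu_j(A_v)\ge7\epsilon$.

If both ends of an edge $uv$ received color $j$, we would have $\mu_j(\frac12(A_u+A_v))\ge7\epsilon$. This is impossible, because $f$ gives that set mass zero. We have therefore found a proper $m$-coloring.

**Conclusion.** With $m=k=3$, this decides $3$-colorability, since the coloring found can be verified. With $m\le k^C\epsilon^{-1/27}$, run the learner for every $k\le n$ and keep the best proper coloring, including the trivial one. If the chromatic number is $\chi$, this uses $\min\{n,O(\chi^Cn^{26/27})\}$ colors. That is an $O(n^{1-\beta})$-approximation with $\beta=1/(27(C+1))$.

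In either case, a polynomial time learner gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. The same reduction proves the quasi-polynomial statement. ∎

## 6 Discussion and Future Directions

On the line, the number of components that an efficient robust learner needs is bounded by a function of $k$ alone. The main question we leave open is whether $O(k)$, or even $(1+\delta)k$, components can be reached in polynomial time. By Theorem 5, neither task should be NP-hard.

Dimensions two and three also remain open. Our reduction needs a polytope in which every pair of vertices spans an edge, and large polytopes of this kind first exist in dimension four.

## A Omitted Proofs

### A.1 Proof of Lemma 8

Let $x_0$ be a mode of $f_i$, let $y=f_i(x_0)$, and let $x_0+\ell$ be the right end of $J_i$. If $\ell=0$, then $f_i$ vanishes to the right of $x_0$. Otherwise, log-concavity shows that $f_i(x)\ge ye^{-L(x-x_0)/\ell}$ on $[x_0,x_0+\ell]$, and that the reverse inequality holds beyond $x_0+\ell$.

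So to the right of $x_0$, the mass inside $J_i$ is at least $y\ell(1-\epsilon)/L$, and the mass outside is at most $y\ell\epsilon/L$. The left side is the same. Hence $y|J_i|\le2L\|f_i\|_1$, and the mass outside $J_i$ is at most $\epsilon\|f_i\|_1$. Trimming the ends of $J_i$ removes at most a further $2\epsilon^2y|J_i|=O(\epsilon)\|f_i\|_1$.

Finally, $\log f_i$ is concave with oscillation at most $L$ on $J_i$. Its slope at $x$ is therefore at most $L/d_i(x)$ in absolute value. ∎

### A.2 Proof of Claim 13

The case $g(I)=0$ is trivial, so rescale to $I=[0,1]$ and $g(I)=1$. Since $0\in\mathcal C(I)$, we need only compete with functions $v+qx^2$ of mass at most $2$. For these, $\max v\le4$ and $q\le6$, and we may take $v$ continuous.

Let $n=\lceil\epsilon^{-1/2}\rceil$. Place knots at $j^2/(2n^2)$ and $1-j^2/(2n^2)$ for $0\le j\le n$, and interpolate $v$ linearly between them. The interpolant is concave and nonnegative. The two end cells have length at most $\epsilon$ and contribute error $O(\epsilon)$.

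Every other cell $X$ satisfies $|X|^2\le5\epsilon\,\mathrm{dist}(X,\{0,1\})$, and contributes error at most $|X|^2\,|v''|(X)$. These errors sum to
$$O(\epsilon)\int_{(0,1)}\min(x,1-x)\,d|v''|=O(\epsilon)\big(2v(\tfrac12)-v(0)-v(1)\big)=O(\epsilon).$$

It thus suffices to minimize the $L_1$ error over $q\in[0,6]$ and the $2n+1$ knot values in $[0,4]$, subject to concavity. This polytope contains a ball of radius $n^{-O(1)}$ around the point given by $v=1+x(1-x)$ and $q=1$. The objective is convex and $O(1)$-Lipschitz. Its value and a subgradient can be computed in time $O(n+p)$, because the residual is piecewise quadratic with $O(n+p)$ pieces.

The ellipsoid method [GLS88] reaches additive error $\epsilon$ in $O(n^2L)$ iterations, each taking time $O(n^2+p)$. The total time is $\widetilde O(\epsilon^{-2}+p/\epsilon)$. ∎
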